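\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\SQ}{S^{\mathbb Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Leb}{\operatorname{Leb}}
\def\d{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Asymptotic dominance of per-claim layers among incentive-compatible reinsurance treaties with heterogeneous beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

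\begin{abstract}
We study reinsurance in the Cram\'er--Lundberg model when the two parties disagree about the claims and the premium follows the expected value principle. The indemnity may be any function of the claims history that is incentive compatible in each claim. Let $n$ be the portfolio size. We call a treaty asymptotically dominant if the expected positive part of the gain from switching to any other treaty is $o(\sqrt n)$. Under a second moment condition, such a treaty exists if and only if $\sqrt n$ times the gap between the two claim tails diverges, locally in measure, on the layers that the insurer considers possible. It can then be chosen without reference to risk preferences, as a set of per-claim layers followed by one aggregate deductible. For fixed beliefs with finitely many transversal crossings and capped or light tails that separate at the top, the gain has an exponential tail uniformly in $n$. If the tails do cross, this solves the mean-variance problem over all treaties up to $O(\log n)$. If in addition the interest rate is zero, we find the exact limit of the optimal gain for optimized certainty equivalents on the scale $\sqrt n$. The limit is a finite-dimensional optimal transport cost.
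\end{abstract}

\section{Introduction}

\subsection{Background}
The classical theory of reinsurance recommends covering the total loss. With a common belief and an expected value premium, a risk-averse insurer should buy a stop-loss contract (Arrow, 1963). When there are several losses, the indemnity should depend only on their sum (Raviv, 1979). Much of the market works differently. Excess-of-loss treaties cover a layer of each claim, and the recoveries are often subject to an annual aggregate deductible. Dynamic models usually adopt the per-claim form as an assumption.

\subsection{Research Motivation and Problem Statement}
Guo, Han and Wang (2025) bring two ingredients into the dynamic mean-variance model. The parties hold different beliefs, and the indemnity is incentive compatible, so that neither side's share of a claim falls when the claim grows. They determine the time-consistent indemnity for each claim and show that it can have several layers.

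Both ingredients make sense for a treaty written on the entire claims history, and such treaties offer much more freedom. They can pool risk across claims. They can also pay according to which belief the observed claims support. We ask what the best treaty is when incentive compatibility in each claim is the \emph{only} restriction. This is an optimization over functions of arbitrarily many variables under a gradient constraint, and one would expect the answer to depend heavily on the insurer's preferences. We show that, for a large portfolio and a disagreement that exceeds sampling error, it essentially does not.

\subsection{Literature Review}
For a single loss, incentive-compatible contracts under heterogeneous beliefs are studied by Boonen (2016), Chi (2019) and Chi and Zhuang (2020). Giving each layer to the party who values it more favorably is a familiar rule there; see Assa (2015) and Boonen (2016). The dynamic models of Meng et al.\ (2022) and Guo, Han and Wang (2025) optimize over strategies that specify one indemnity function at each date.

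Under a common belief, Cohen (2006) explains per-loss deductibles by verification costs and incentives for care. Holmstr\"om and Milgrom (1987) show that exponential utility makes additive contracts optimal among history-dependent ones in an agency model. Acciaio, Albrecher and Garc\'ia Flores (2023) and Acciaio et al.\ (2026) use optimal transport to design general treaties under one probability measure. The transport problem below is of a different kind, as it couples the beliefs of the two parties. We are not aware of earlier work that optimizes over all incentive-compatible functions of a claims history under two beliefs.

Our main tool is a product inequality modeled on property $(\tau)$ of Maurey (1991). Its proof uses the martingale method for Poisson functionals, as in Wu (2000). Gozlan, Herry and Peccati (2020) give related inequalities for a single Poisson law. Transversal crossing plays the role of the margin condition of Mammen and Tsybakov (1999).

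\subsection{Main Contributions}
Let $\Phi^*$ cede those layers of each claim that the insurer expects to be hit more often than the reinsurer does, subject to an aggregate deductible equal to a quantile under the reinsurer's belief. Write $X^\Phi$ for the terminal surplus under a treaty $\Phi$, and $\theta$ for the loading.

First, under a second moment condition, Theorem \ref{t1} determines exactly when one treaty is as good as all others, outcome by outcome, up to a mean error $o(\sqrt n)$. The tails must differ by much more than $n^{-1/2}$ outside a locally negligible set of layers, and then $\Phi^*$ is such a treaty. Since $\sqrt n$ is the scale of the portfolio's risk, no appreciable trade-off between risk and return remains.

Second, for fixed beliefs satisfying the crossing and tail conditions of Assumption \ref{a1}, Theorem \ref{t2} gives
\[
\E\exp\{c(X^\Phi-X^{\Phi^*})\}\le 1+\theta
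\]
for every treaty and every portfolio size, with $c>0$ independent of both. This yields near-optimality for Expected Shortfall at all levels at once. When the tails cross, it also yields an explicit treaty that maximizes the mean-variance criterion up to $O(\log n)$.

Third, under the same conditions, with crossing tails and zero interest, Theorem \ref{t3} computes the limit of the remaining bounded gain for optimized certainty equivalents on the scale $\sqrt n$. The limit is a transport cost with one coordinate for each point where the tails meet. The theorem also identifies the part of this gain that per-claim treaties can capture.

\subsection{Organization of the Paper}
Section 2 sets up the model, and Section 3 states the three theorems. Section 4 treats special beliefs and preferences, and Section 5 works out the exponential case. Section 6 concludes. Proofs are collected in the appendix.

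\section{Formulation of problem}

Fix a horizon $T>0$ and an interest rate $r\ge0$, and put $w(t)=e^{r(T-t)}$. A claims history is a finite counting measure $\omega=\sum_i\delta_{(t_i,y_i)}$ on $[0,T]\times(0,\infty)$. A claim of size zero is the same as no claim. Under the insurer's belief $\P$ and the reinsurer's belief $\Q$, the history is a Poisson process with respective intensities
\[
\beta\d t\,\mu(\mathrm dy)\qquad\text{and}\qquad \beta\d t\,\nu(\mathrm dy).
\]
Here $\mu$ and $\nu$ are finite nonzero measures with finite second moments. We write
\[
S(y)=\mu((y,\infty)),\qquad \SQ(y)=\nu((y,\infty)),\qquad \bar S=S+\SQ .
\]
The portfolio size is $n=\beta T$, and limits are taken as $n\to\infty$ with $T$ and $r$ fixed. Operators without a superscript refer to $\P$.

The accumulated loss at time $T$ is $L=\sum_iw(t_i)y_i$. A treaty specifies the accumulated value of all indemnities.

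\begin{definition}
A \emph{treaty} is a Borel function $\Phi$ of the history that vanishes on the empty history and satisfies
\begin{equation}\label{ic}
0\le\Phi(\omega+\delta_{(t,y)})-\Phi(\omega+\delta_{(t,y')})\le w(t)(y-y')
\end{equation}
for all $\omega$, all $t$ and all $0\le y'\le y$.
\end{definition}

Thus neither party pays less when a claim is inflated or created. In particular $0\le\Phi\le L$. Condition \eqref{ic} is preserved by adding constants and by finite-valued suprema and infima. If two histories have claims $y_i,y_i'\ge0$ at the same dates, changing one claim at a time gives
\begin{equation}\label{lip}
\Phi(\omega)-\Phi(\omega')\le\sum_iw(t_i)(y_i-y_i')_+ .
\end{equation}
For a loading $\theta\ge0$, the premium and the terminal surplus, both valued at $T$, are
\[
\pi(\Phi)=(1+\theta)\EQ[\Phi],\qquad X^\Phi=x_T-L+\Phi-\pi(\Phi).
\]
The constant $x_T$ collects initial capital and premium income.

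Let $\mathcal C$ be the set of nondecreasing $1$-Lipschitz functions on $\R_+$ that vanish at zero. A Borel function $I$ with $I(t,\cdot)\in\mathcal C$ defines the \emph{per-claim treaty}
\[
Z_I=\sum_iw(t_i)I(t_i,y_i).
\]
These are the deterministic strategies of Guo, Han and Wang (2025), and they include their equilibrium. The pairs $(\nu,\theta)$ and $((1+\theta)\nu,0)$ give the same price to every $Z_I$. They are two extensions of that paper's premium to general treaties, one loading the payment and the other loading the claim intensity. Our model covers both.

The Poincar\'e inequality for a Poisson process with intensity $\lambda$ states that $\Var F\le\E\int(F(\omega+\delta_z)-F(\omega))^2\lambda(\mathrm dz)$ for square-integrable $F$ (Last and Penrose, 2017, Theorem 18.7). Hence every $X^\Phi$ has standard deviation $O(\sqrt n)$, which suggests the following notion.

\begin{definition}
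A sequence of treaties $\Phi_n$ is \emph{asymptotically dominant} if
\[
\sup_\Phi\E\big[(X^\Phi-X^{\Phi_n})_+\big]=o(\sqrt n).
\]
\end{definition}

Because the positive part is inside the expectation, this is much stronger than maximizing the mean. Such a sequence maximizes $\E u((X^\Phi-a_n)/\sqrt n)$ up to $o(1)$ for every nondecreasing Lipschitz function $u$, concave or not, and for all constants $a_n$.

\begin{problem}
Decide when an asymptotically dominant sequence exists, find one, and determine how much can still be gained by departing from it.
\end{problem}

\section{Optimal reinsurance among all treaties}

\subsection{The layer treaty and the existence of a dominant treaty}
Define
\[
A=\{y:S(y)>\SQ(y)\},\qquad I_0(y)=\Leb(A\cap[0,y]),\qquad Z=Z_{I_0},\qquad R=L-Z .
\]
The \emph{layer treaty} is
\[
\Phi^*=(Z-K)_+,\qquad K=\min\{k\ge0:\Q(Z>k)\le1/(1+\theta)\},
\]
and we write $X^*=X^{\Phi^*}$. The role of $K$ is explained by the reinsurer's Expected Shortfall (Rockafellar and Uryasev, 2002),
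\[
\varpi(V)=\inf_k\{k+(1+\theta)\EQ(V-k)_+\}=\max\{\EQ[\zeta V]:0\le\zeta\le1+\theta,\ \EQ\zeta=1\}.
\]
It is subadditive, and $\varpi(V)\le\EQ V+(1+\theta)(\Var^\Q V)^{1/2}$. Let $\Psi$ be a treaty plus a constant. Then $\Psi$ is smallest on the empty history, so the infimum is attained at some $k$ that is at least this smallest value. For this $k$,
\begin{equation}\label{aad}
\Phi=(\Psi-k)_+\ \text{ is a treaty, and }\ \Phi-\pi(\Phi)\ge\Psi-\varpi(\Psi).
\end{equation}
For $\Psi=Z$ we may take $k=K$. Therefore $X^*\ge X^\circ:=x_T-R-\varpi(Z)$.

Let $\zeta^\Q$ attain the maximum in $\varpi(Z)$. We take it to be a nondecreasing function of $Z$, equal to $0$ below $K$ and to $1+\theta$ above $K$. For any treaty put $\Delta=\Phi-Z$. Since $\pi(\Phi)\ge\EQ[\zeta^\Q\Phi]$,
\begin{equation}\label{gain}
X^\Phi-X^*\le X^\Phi-X^\circ\le\Delta-\EQ[\zeta^\Q\Delta].
\end{equation}
For $c>0$, Jensen's inequality gives
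\begin{equation}\label{jen}
\E\exp\{c(\Delta-\EQ[\zeta^\Q\Delta])\}\le(1+\theta)\,\E[e^{c\Delta}]\,\EQ[e^{-c\Delta}].
\end{equation}

We bound this product by a quantity that involves one claim only. Let $\mathcal D=\{I-I_0:I\in\mathcal C\}$, and let $s=-1$ on $A$ and $s=1$ off $A$. Each $D\in\mathcal D$ satisfies $D'=s|D'|$ and $|D'|\le1$ almost everywhere, so
\begin{equation}\label{g}
\int D\d\nu-\int D\d\mu=\int_0^\infty|D'|\,|S-\SQ|\d y=:g(D).
\end{equation}
Set
\[
\Lambda(c)=\sup_{D\in\mathcal D}\Big\{\int(e^{cD}-1)\d\mu+\int(e^{-cD}-1)\d\nu\Big\}.
\]
This function is nonnegative and convex with $\Lambda(0)=0$, so it is nondecreasing on $\R_+$.

\begin{lemma}\label{l1}
For every treaty and every $c>0$,
\[
\E[e^{c\Delta}]\,\EQ[e^{-c\Delta}]\le\exp\{n\Lambda(ce^{rT})\}.
\]
\end{lemma}

In the first theorem $\nu$ may depend on $n$, so the disagreement may shrink as the portfolio grows.

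\begin{theorem}\label{t1}
Fix $\mu$ and $\theta$. Let $\nu=\nu_n$ satisfy $\SQ\le\hat S$ for a fixed bounded function $\hat S$ with $\int_0^\infty y\hat S(y)\d y<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] Some sequence of treaties is asymptotically dominant.
\item[(ii)] The layer treaties $\Phi^*$ are asymptotically dominant.
\item[(iii)] For every $b$ with $S(b)>0$ and every $C>0$,
\[
\Leb\{y\in[0,b]:\sqrt n\,|S(y)-\SQ(y)|\le C\}\longrightarrow0 .
\]
\end{itemize}
If $\nu$ does not depend on $n$, then (iii) says that $S\ne\SQ$ almost everywhere on $\{S>0\}$.
\end{theorem}

\begin{remark}\label{r1}
Fix $\mu\ne\nu$. Incentive compatibility is essential. If only $0\le\Phi\le L$ were required, the insurer could buy $L\mathbf 1_E$, where $E$ is the event that a suitable claim count is close to its $\P$-mean. Then $\P(E)\to1$ while $\Q(E)$ is exponentially small, so full cover would be almost free.

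Treaties on the total loss do badly when the tails cross. For $f\in\mathcal C$ we have $\E f(L)-\EQ f(L)\le(\E L-\EQ L)_++O(\sqrt n)$. Hence, uniformly in $f$,
\[
\E X^*-\E X^{f(L)}\ge n\min\Big\{\int(S-\SQ)_+\d y,\ \int(\SQ-S)_+\d y\Big\}-O(\sqrt n).
\]
\end{remark}

\subsection{A bound that is uniform in the portfolio size}
From now on $\mu$ and $\nu$ are fixed, unless stated otherwise.

\begin{assumption}\label{a1}
For some $M\in(0,\infty]$, the tails $S$ and $\SQ$ are positive and continuous on $[0,M)$ and vanish on $[M,\infty)$. Moreover:
\begin{itemize}
\item[(a)] $S-\SQ$ has finitely many zeros in $[0,M)$, and at each of them it has a finite nonzero derivative (one-sided at $0$).
\item[(b)] If $M<\infty$, then $S(M-)\ne\SQ(M-)$. If $M=\infty$, then $S/\SQ$ tends to $0$ or $\infty$ at infinity, and there are $C,\eta>0$ with $\bar S(y+z)\le Ce^{-\eta z}\bar S(y)$ for all $y,z\ge0$.
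\end{itemize}
\end{assumption}

We say that \emph{the tails cross} if at least one of these zeros is positive. The case $M<\infty$ covers claims capped at a policy limit, however heavy the uncapped tails are.

\begin{theorem}\label{t2}
Under Assumption \ref{a1}, there is $c_0>0$, depending only on $\mu$ and $\nu$, with $\Lambda(c_0)=0$. Consequently, with $c=c_0e^{-rT}$,
\begin{equation}\label{main}
\E\,e^{c(X^\Phi-X^*)}\le\E\,e^{c(X^\Phi-X^\circ)}\le1+\theta
\end{equation}
for every portfolio size, every $\theta\ge0$ and every treaty $\Phi$.
\end{theorem}

For $\alpha\in(0,1]$ let $\ES_\alpha(V)=\max\{\E[\zeta V]:0\le\zeta\le1/\alpha,\ \E\zeta=1\}$.

\begin{corollary}\label{c1}
Whenever \eqref{main} holds, every treaty satisfies, for all $x\ge0$ and $\alpha\in(0,1]$,
\[
\P(X^\Phi>X^*+x)\le(1+\theta)e^{-cx},\qquad \ES_\alpha(-X^*)\le\ES_\alpha(-X^\Phi)+\frac1c\log\frac{1+\theta}{\alpha}.
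\]
\end{corollary}

\begin{remark}
When the loading is placed in $\nu$, so that $\theta=0$, the bound also covers every predictable strategy of Guo, Han and Wang (2025) with its running premium. With $D_t=I(t,\cdot)-I_0$, the gain over $X^*$ is
\[
G=\sum_iw(t_i)D_{t_i}(y_i)-\beta\int_0^Tw(t)\int D_t\d\nu\d t.
\]
From $\Lambda(c_0)=0$ we get $\int(e^{cwD_t}-1)\d\mu\le cw\int D_t\d\nu$. So $e^{cG}$ is at most a stochastic exponential under $\P$, and $\E e^{cG}\le1$.
\end{remark}

\subsection{The exact value of path dependence}
In this subsection $r=0$, Assumption \ref{a1} holds and the tails cross. The insurer uses an optimized certainty equivalent (Ben-Tal and Teboulle, 2007),
\[
\rho(V)=\inf_m\{m+\E\ell(V-m)\}.
\]

\begin{assumption}\label{a2}
The function $\ell$ is convex and nondecreasing, with $\ell(0)=0$, $\ell(x)\ge x$ and $\ell'(x)\le Ce^{C|x|}$ for some $C$. Either $\ell(x)\equiv x$, or $\ell'(-\infty)<1<\ell'(\infty)$.
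\end{assumption}

Examples are Expected Shortfall, with $\ell(x)=x_+/\alpha$ and $\alpha<1$; monotone mean-variance, with $\ell'(x)=(1+\gamma x)_+$; and exponential utility, with $\ell'(x)=e^{\gamma x}$. We measure risk on its natural scale and minimize
\[
C_n(\Phi)=\sqrt n\,\rho\big((L-\Phi)/\sqrt n\big)+\pi(\Phi).
\]
For Expected Shortfall the scaling has no effect. Let $v_n$ be the infimum over all treaties. Let $v_n^{\rm pc}$ be the infimum over per-claim treaties with an aggregate deductible, that is, over $(Z_I-k)_+$ with $k\ge0$.

Let $d_1<\dots<d_q$ be the zeros in Assumption \ref{a1}(a), and let $\kappa_j=|(S-\SQ)'(d_j)|$. Put $\mathcal P=\R^q$ if $d_1>0$, and $\mathcal P=\{p\in\R^q:s(0+)p_1\ge0\}$ if $d_1=0$. Define
\[
h^*(p)=\frac12\sum_j\kappa_jp_j^2,\qquad h(z)=\max_{p\in\mathcal P}\{p\cdot z-h^*(p)\}.
\]
Thus $h(z)=\sum_jz_j^2/(2\kappa_j)$, except that $z_1$ is replaced by $(s(0+)z_1)_+$ when $d_1=0$.

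Two probability laws on $\R^q$ enter the result.
\begin{itemize}
\item Let $(U,\xi)$ be centered Gaussian, with covariance equal to the Gram matrix in $L^2(\mu)$ of the functions $y-I_0(y),\mathbf 1_{y>d_1},\dots,\mathbf 1_{y>d_q}$. Let $\mathsf P$ be the law of $\xi$ under the density $\ell'(U-m)$, where $m$ is chosen to make its mean one.
\item Let $(U',\xi')$ be centered Gaussian, with covariance equal to the Gram matrix in $L^2(\nu)$ of $I_0(y),\mathbf 1_{y>d_1},\dots,\mathbf 1_{y>d_q}$. Let $\mathsf Q$ be the law of $\xi'$ given that $U'$ lies in its upper tail of probability $1/(1+\theta)$.
\end{itemize}
These are the parties' risk-adjusted limit laws for the normalized numbers of claims above the $d_j$. Denote their means by $\bar{\mathsf P}$ and $\bar{\mathsf Q}$.

\begin{theorem}\label{t3}
Let $r=0$, let Assumptions \ref{a1} and \ref{a2} hold, and suppose that the tails cross. Then
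\begin{align*}
C_n(\Phi^*)-v_n&\longrightarrow\mathcal T:=\min\{\E h(\chi-\chi'):\chi\sim\mathsf P,\ \chi'\sim\mathsf Q\},\\
C_n(\Phi^*)-v_n^{\rm pc}&\longrightarrow h(\bar{\mathsf P}-\bar{\mathsf Q}),
\end{align*}
where the minimum is over all couplings.
\end{theorem}

The proof is constructive. The second limit is attained by moving each layer boundary by a deterministic amount of order $n^{-1/2}$. The first is approached by suprema of minima of such treaties, plus constants. In effect, the boundaries then respond to the observed claim counts, as prescribed by the dual transport problem.

\section{Optimal reinsurance for special beliefs and preferences}

When the hazard rates are separated, the constant in Theorem \ref{t2} is explicit and Assumption \ref{a1} is not needed.

\begin{proposition}\label{p1}
Let $S$ and $\SQ$ be positive on $\R_+$, and put $\lambda=\log(S/\SQ)$. Suppose that, for some $b>0$, either $\lambda(y)-by$ or $-\lambda(y)-by$ is nondecreasing. Then \eqref{main} holds with $c_0=b/2$. Moreover, for some $d\ge0$, we have $I_0(y)=(y-d)_+$ in the first case and $I_0(y)=y\wedge d$ in the second.
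\end{proposition}

We next consider the mean-variance criterion $J(\Phi)=\E X^\Phi-\frac\gamma2\Var X^\Phi$ at time zero, with $\gamma>0$ fixed. This criterion is not monotone, and it rewards giving up recoveries in good outcomes. The adjustment below is the truncation that underlies the monotone mean-variance preferences of Maccheroni et al.\ (2009).

\begin{proposition}\label{p2}
Let Assumption \ref{a1} hold and suppose that the tails cross. Let $k$ solve $\gamma\E(R-k)_+=1$, and set
\[
\Phi^\gamma=(\min\{Z,L-k\}-K)_+ .
\]
Then $\Phi^\gamma$ is a treaty, and
\[
\sup_\Phi J(\Phi)-J(\Phi^\gamma)\le\frac1c\log\big[(1+\theta)(1+\gamma^2\Var R)\big]+o(1)=O(\log n).
\]
In contrast, $J(\Phi^\gamma)-\sup_IJ(Z_I)\ge\delta n$ for some $\delta>0$ and all large $n$.
\end{proposition}

The last statement applies to the time-consistent equilibrium of Guo, Han and Wang (2025). For such beliefs, committing to a treaty at time zero is therefore worth an amount of order $n$.

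Theorem \ref{t3} also tells us which insurers lose nothing by using per-claim treaties.

\begin{corollary}\label{c2}
In Theorem \ref{t3}, let $\theta=0$ and $d_1>0$.
\begin{itemize}
\item[(i)] $v_n^{\rm pc}-v_n\to0$ if and only if $\ell'(x)=e^{ax}$ for some $a\ge0$.
\item[(ii)] If $q=1$ and $\ell'$ is log-concave, as it is for Expected Shortfall and monotone mean-variance, then $\lim(v_n^{\rm pc}-v_n)\le S(d_1)/(2\kappa_1)$.
\end{itemize}
\end{corollary}

\section{Numerical illustrations}

Take the first example of Guo, Han and Wang (2025). Claims are exponential, with mean $2$ for the insurer and mean $1$ for the reinsurer, and the loading is $0.35$.

If the loading is placed in the intensity, then $S(y)=e^{-y/2}$, $\SQ(y)=1.35e^{-y}$ and $\theta=0$. The layer treaty is the ordinary excess-of-loss treaty with deductible $d=2\log1.35\approx0.60$. Proposition \ref{p1} gives $c_0=1/4$. For every treaty and every portfolio size, the discounted gain therefore satisfies
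\[
\P\big(e^{-rT}(X^\Phi-X^*)>x\big)\le e^{-x/4}.
\]
No treaty lowers the discounted $\ES_{0.01}$ by more than $4\log100\approx18.4$, or about nine average claims. By Remark \ref{r1}, every treaty on the total loss gives up at least $0.09n-O(\sqrt n)$ in expected surplus. For $r=0$ and any Expected Shortfall level $\alpha<1$, Corollary \ref{c2} shows that $\lim(v_n^{\rm pc}-v_n)$ is positive and at most $1$, which is half an average claim.

If the loading is placed on the payment, then $\SQ(y)=e^{-y}$ and $\theta=0.35$. Every layer is ceded, so $\Phi^*$ is a stop-loss treaty whose retention is a quantile under $\Q$. Again $c_0=1/4$. If the reinsurer's mean is instead $2-\varepsilon_n$ with $\varepsilon_n\to0$, then Theorem \ref{t1} shows that an asymptotically dominant sequence exists exactly when $\sqrt n|\varepsilon_n|\to\infty$.

\section{Conclusion}

In a large compound Poisson portfolio, heterogeneous beliefs and incentive compatibility together lead to per-claim layers with an aggregate deductible. This holds as soon as the disagreement exceeds the order $n^{-1/2}$ in the sense of Theorem \ref{t1}, and otherwise no treaty is asymptotically dominant. Under Assumption \ref{a1}, the gain from any other treaty has an exponential tail that does not grow with the portfolio, and under the conditions of Theorem \ref{t3} its optimal value converges to a transport cost. We have not determined the preference-dependent optimum when the disagreement is of order exactly $n^{-1/2}$, nor the analogue of Theorem \ref{t3} for $r>0$.

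\section*{Appendix}

The letter $C$ denotes constants that do not depend on $n$ or on the treaty and may change from line to line.

\begin{proof}[Proof of Lemma \ref{l1}]
We may assume that $\Lambda(ce^{rT})<\infty$. The choices $I(y)=y$ and $I=0$ show that $\int e^{ce^{rT}(y-I_0)}\d\mu$ and $\int e^{ce^{rT}I_0}\d\nu$ are finite. In particular $\E e^{cR}<\infty$.

Let $\eta_t$ be the restriction to $(t,T]$ of a history with law $\P$. For \emph{every} history $\omega$, define
\[
\Gamma(t,\omega)=\E\,e^{c\Delta(\omega+\eta_t)},\qquad
D_{t,\omega}(y)=\frac1{cw(t)}\log\frac{\Gamma(t,\omega+\delta_{(t,y)})}{\Gamma(t,\omega)} .
\]
We have $0<\Gamma(t,\omega)\le e^{c\Delta(\omega)}\E e^{cR}$. Since $Z$ is additive, \eqref{ic} shows that raising $y'$ to $y$ multiplies $e^{cw(t)I_0(y')}\Gamma(t,\omega+\delta_{(t,y')})$ by a factor in $[1,e^{cw(t)(y-y')}]$. Hence $D_{t,\omega}\in\mathcal D$.

Put $a=\beta S(0)$. Conditioning on the first claim after $t$ gives
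\[
\Gamma(t,\omega)=e^{-a(T-t)}\Gamma(T,\omega)+\beta\int_t^Te^{-a(u-t)}\int\Gamma(u,\omega+\delta_{(u,y)})\,\mu(\mathrm dy)\d u .
\]
So $\Gamma(\cdot,\omega)$ is absolutely continuous, and for almost every $t$,
\[
\partial_t\log\Gamma(t,\omega)=-\beta\int(e^{cw(t)D_{t,\omega}}-1)\d\mu .
\]
Take any history with distinct positive dates, let $\omega_{t-}$ be its restriction to $[0,t)$, and put $f_t=cw(t)D_{t,\omega_{t-}}$. Following $\log\Gamma$ along this history gives
\[
c\Delta(\omega)-\log\E e^{c\Delta}=\sum_if_{t_i}(y_i)-\beta\int_0^T\!\!\int(e^{f_t}-1)\d\mu\d t .
\]
This identity is pathwise, so it holds $\Q$-almost surely even if $\P$ and $\Q$ are not equivalent. The function $f$ is predictable. Therefore
\[
\mathcal E=\exp\Big\{-\sum_if_{t_i}(y_i)-\beta\int_0^T\!\!\int(e^{-f_t}-1)\d\nu\d t\Big\}
\]
is the terminal value of a positive $\Q$-local martingale started at one, and $\EQ\mathcal E\le1$. By the definition and monotonicity of $\Lambda$,
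\[
e^{-c\Delta(\omega)}\,\E e^{c\Delta}\le\mathcal E\exp\{n\Lambda(ce^{rT})\}.
\]
Taking $\Q$-expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Clearly (ii) implies (i).

\emph{(iii) implies (ii).} Let $\hat\omega$ be $\omega$ with all claims capped at $\sqrt n$, and put $\hat\Delta(\omega)=\Delta(\hat\omega)$. Then $|\Delta-\hat\Delta|\le e^{rT}\sum_i(y_i-\sqrt n)_+$. Under either belief this has mean at most
\[
e^{rT}\sqrt n\int_{\sqrt n}^\infty y(S+\hat S)\d y=o(\sqrt n).
\]
By \eqref{gain}, it is enough to bound $\E G_+$, where $G=\hat\Delta-\EQ[\zeta^\Q\hat\Delta]$.

The capped histories are Poisson, and their tails agree with $S$ and $\SQ$ below $\sqrt n$. Let $\hat\Lambda$ be the corresponding function $\Lambda$, and fix $a>0$. We use \eqref{g}, the bound $e^x-1\le x+e^ax^2/2$ for $|x|\le a$, and $|(D^2)'(y)|\le2y|D'(y)|$. These give
\[
n\hat\Lambda(a/\sqrt n)\le\int_0^\infty\big(a^2e^ay\bar S-a\sqrt n\,|S-\SQ|\big)_+\d y .
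\]
The integrand is at most $a^2e^ay(S+\hat S)$. By (iii), it tends to zero in measure on each $[0,b]$ with $S(b)>0$. Where $S=0$, it vanishes for $y\le\sqrt n/(ae^a)$. So the integral tends to zero.

Apply \eqref{jen} to $\hat\Delta$, and Lemma \ref{l1} to the capped model, with $c=ae^{-rT}/\sqrt n$. We get $\E e^{cG}\le1+\theta+o(1)$, uniformly in $\Phi$. Since $\E G_+\le c^{-1}\log(1+\E e^{cG})$,
\[
\limsup_n n^{-1/2}\sup_\Phi\E(X^\Phi-X^*)_+\le e^{rT}\log(2+\theta)/a .
\]
Now let $a\to\infty$.

\emph{(i) implies (iii).} Suppose that $\Phi_n$ is asymptotically dominant and that (iii) fails. There are then $b,C_0,\delta>0$ with $S(b)>0$ such that, along a subsequence,
\[
B=\{y\in[0,b]:\sqrt n|S-\SQ|\le C_0\}\quad\text{satisfies}\quad\Leb(B)\ge\delta .
\]
Put $\varepsilon=C_0/(S(b)\sqrt n)$, and let $\tilde\P$ be the belief with tail $\tilde S=(1-\varepsilon)S$. Then $\tilde S\le\SQ$ on $B$. Also
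\[
\E[(\mathrm d\tilde\P/\mathrm d\P)^4]=\exp\{nS(0)((1-\varepsilon)^4-1+4\varepsilon)\}\le C .
\]
Let $\tilde I_0$, $\tilde Z$ and $\zeta$ be the analogues of $I_0$, $Z$ and $\zeta^\Q$ for the pair $(\tilde\P,\Q)$. Let $Y$ be the per-claim treaty with indemnity $\Leb(B\cap[0,y])$. Its layers are disjoint from those of $\tilde Z$, so $\tilde Z+Y$ is a treaty. Put
\[
F=\Phi_n-\pi(\Phi_n),\qquad H=(Y-\varpi(Y))_+,\qquad V=\tilde Z-\varpi(\tilde Z)+H-F .
\]
Apply \eqref{aad} to $\tilde Z$ and to $\tilde Z+Y$, and use the subadditivity of $\varpi$. Dominance over the two resulting treaties gives $\E V_+=o(\sqrt n)$. The Poincar\'e inequality gives $\Var V_+=O(n)$, so $\|V_+\|_2=O(\sqrt n)$. By H\"older's inequality,
\[
\tilde\E V_+\le C\|V_+\|_{4/3}\le C\|V_+\|_1^{1/2}\|V_+\|_2^{1/2}=o(\sqrt n).
\]

We now couple $\tilde\P$ and $\Q$. Take a Poisson process of points $(t,u)$ with intensity $\beta\d t\d u$ on $[0,T]\times(0,\infty)$. Give each point the two sizes
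\[
y=\Leb\{z\ge0:\tilde S(z)>u\},\qquad y'=\Leb\{z\ge0:\SQ(z)>u\}.
\]
This produces histories $\omega\sim\tilde\P$ and $\omega'\sim\Q$. At every point,
\[
(y-y')_+=\Leb\{z:\SQ(z)\le u<\tilde S(z)\}=\tilde I_0(y)-\tilde I_0(y').
\]
By \eqref{lip}, $(F-\tilde Z)(\omega')\ge(F-\tilde Z)(\omega)$. Since $\EQ[\zeta F]\le0$ and $\EQ[\zeta\tilde Z]=\varpi(\tilde Z)$, it follows that
\[
0\ge\varpi(\tilde Z)+\E\big[\zeta(\omega')(F-\tilde Z)(\omega)\big]\ge\E[\zeta(\omega')H(\omega)]-(1+\theta)\tilde\E V_+ ,
\]
where $\E$ refers to the coupling. The Harris--FKG inequality states that increasing square-integrable functions of a Poisson process have nonnegative covariance (Last and Penrose, 2017, Theorem 20.4). It applies to $\zeta(\omega')$ and $H(\omega)$, and we conclude that $\tilde\E H=o(\sqrt n)$.

On the other hand, $|\tilde S-\SQ|\le C/\sqrt n$ on $B$, so $\varpi(Y)\le\tilde\E Y+C\sqrt n$. Under $\tilde\P$, the sum $Y$ has bounded terms and variance at least $n(1-\varepsilon)\delta^2S(b)$. The central limit theorem gives $\liminf n^{-1/2}\tilde\E H>0$, a contradiction.
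\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{gain}, \eqref{jen} and Lemma \ref{l1}, it suffices to find $c_0>0$ with $\Lambda(c_0)=0$. If $M<\infty$, put $b=M$ and $\eta=1$. Otherwise choose $b$ so that $|S-\SQ|\ge\bar S/2$ on $[b,\infty)$.

Let $D\in\mathcal D$, $V(y)=\int_0^y|D'|$ and $0<c\le\eta/2$. By convexity, $e^{cV}-1\le(2c/\eta)(e^{\eta V/2}-1)$. Thus
\begin{align}
\int(e^{cD}-1)\d\mu+\int(e^{-cD}-1)\d\nu&=c\int_0^\infty D'(e^{cD}S-e^{-cD}\SQ)\d y\label{parts}\\
&\le-c\,g(D)+\frac{2c^2}{\eta}\int_0^\infty|D'|(e^{\eta V/2}-1)\bar S\d y.\notag
\end{align}
It remains to bound the last integral by $Cg(D)$, with $C$ independent of $D$.

By Assumption \ref{a1}, there is $C_1$ with $\Leb\{y<b:|S-\SQ|\le\varepsilon\}\le C_1\varepsilon$ for all $\varepsilon>0$. Hence $g(D)\ge\varepsilon(V(b)-C_1\varepsilon)$. Optimizing over $\varepsilon$ gives $V(b)^2\le4C_1g(D)$. Since $V\le b$ on $[0,b]$, the integral over $[0,b]$ is at most $C\int_0^bV'V\d y\le Cg(D)$. This settles the case $M<\infty$.

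For $M=\infty$, let $b_j=\inf\{y\ge b:V(y)-V(b)\ge j\}$, so that $b_0=b$. The integral over $[b_0,b_1)$ is at most $C\int_b^\infty|D'|\bar S\d y\le Cg(D)$. Suppose that $j\ge1$ and $b_j<\infty$. Then $b_j-b_1\ge j-1$, and the integral over $[b_j,b_{j+1})$ is at most
\[
e^{\eta(b+j+1)/2}\bar S(b_j)\le Ce^{-\eta j/2}\bar S(b_1).
\]
Finally, $\bar S(b_1)\le\int_{b_0}^{b_1}|D'|\bar S\d y\le2g(D)$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The first bound is Markov's inequality. For a probability density $\zeta\in L^2(\P)$, the entropy inequality $\E[\zeta V]\le\E[\zeta\log\zeta]+\log\E e^V$ and \eqref{main} give
\begin{equation}\label{ent}
\E[\zeta(X^\Phi-X^*)]\le\E[\zeta(X^\Phi-X^\circ)]\le c^{-1}\big(\E[\zeta\log\zeta]+\log(1+\theta)\big).
\end{equation}
For the second bound, take the density $\zeta\le1/\alpha$ that attains $\ES_\alpha(-X^*)$.
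\end{proof}

The proof of Theorem \ref{t3} needs a stability property of supporting densities.

\begin{lemma}\label{l2}
Let $\ell$ satisfy Assumption \ref{a2}. Suppose that $(V_n,\xi_n)$ converges in law to $(U,\xi)$, where $U$ is a nondegenerate Gaussian variable, and that $\limsup_n\E e^{a|V_n|}<\infty$ for every $a$. For large $n$ there is a probability density $\zeta_n$, which is a function of $V_n$, such that
\[
\rho(V)\ge\rho(V_n)+\E[\zeta_n(V-V_n)]\qquad\text{for all }V\in L^2 .
\]
The $\zeta_n$ are bounded in $L^4$, and $(\zeta_n,\xi_n)$ converges in law to $(\ell'(U-m),\xi)$, where $\E\ell'(U-m)=1$.
\end{lemma}

\begin{proof}
If $\ell(x)\equiv x$, take $\zeta_n=1$. Otherwise $x\mapsto1-\E\ell'(U-x)$ is continuous and strictly increasing, with a unique zero $m$. By uniform integrability, it is the pointwise limit of both one-sided derivatives of the convex functions $x+\E\ell(V_n-x)$. So these functions have minimizers $m_n\to m$.

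Minimality gives $\E\ell'_-(V_n-m_n)\le1\le\E\ell'_+(V_n-m_n)$. Let $\zeta_n$ be a convex combination of these two variables with mean one. The supporting inequality follows by taking expectations in
\[
\ell(V-x)\ge\ell(V_n-m_n)+\zeta_n(V-x-V_n+m_n).
\]
The other claims follow from the growth bound and from the almost sure continuity of $\ell'$ at $U-m$.
\end{proof}

The lemma also applies to $\varpi$ under $\Q$, with $\ell(x)=(1+\theta)x_+$ if $\theta>0$ and $\ell(x)=x$ if $\theta=0$.

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: linearization.} Let $N(y)$ be the number of claims larger than $y$. Put
\[
U_n=\frac{R-\E R}{\sqrt n},\quad \xi_{n,j}=\frac{N(d_j)-nS(d_j)}{\sqrt n},\quad U_n'=\frac{Z-\EQ Z}{\sqrt n}.
\]
Recall that $S(d_j)=\SQ(d_j)$. By the central limit theorem, $(U_n,\xi_n)$ converges in law to $(U,\xi)$ under $\P$, and $(U'_n,\xi_n)$ converges in law to $(U',\xi')$ under $\Q$. Because the tails cross, $U$ and $U'$ are nondegenerate, and $a:=\int_A(S-\SQ)\d y>0$. Both $\mu$ and $\nu$ have an exponential moment, so Lemma \ref{l2} applies. Let $\zeta_n$ support $\rho$ at $U_n$, and let $\zeta'_n$ support $\varpi$ at $U'_n$.

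For $\Psi$ equal to a treaty plus a constant, put
\[
\tilde C_n(\Psi)=\sqrt n\,\rho\big((L-\Psi)/\sqrt n\big)+\varpi(\Psi).
\]
By \eqref{aad}, some treaty $(\Psi-k)_+$ has cost at most $\tilde C_n(\Psi)$. In particular $C_n(\Phi^*)\le\tilde C_n(Z)$. Conversely, $\pi(\Phi)\ge\varpi(\Phi)$, so every treaty satisfies
\begin{equation}\label{lin}
\tilde C_n(Z)-C_n(\Phi)\le\E[\zeta_n(\Phi-Z)]-\EQ[\zeta_n'(\Phi-Z)].
\end{equation}

Suppose that $\Phi=(Z_I-k)_+$ has $C_n(\Phi)\le\tilde C_n(Z)$. Then
\[
\E L-\E\Phi\le C_n(\Phi)\le\E L-an+O(\sqrt n).
\]
Since $\E\Phi\le(\E Z_I-k)_++O(\sqrt n)$, we get $\E Z_I-k\ge an/2$ for large $n$. So $(k-Z_I)_+\le|Z_I-\E Z_I|^3/(an/2)^2$, which has $L^2(\P)$ norm $O(n^{-1/2})$. Substituting $\Phi=Z_I-k+(k-Z_I)_+$ in \eqref{lin} gives, uniformly over such treaties,
\begin{equation}\label{linpc}
\tilde C_n(Z)-C_n(\Phi)\le\E[\zeta_n(Z_I-Z)]-\EQ[\zeta_n'(Z_I-Z)]+o(1).
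\end{equation}
Taking $\Phi=\Phi^*$ shows that $C_n(\Phi^*)=\tilde C_n(Z)+o(1)$.

\emph{Step 2: a coupling of the histories.} The law of $\xi_n$ converges to $\mathsf P$ under $\zeta_n\P$ and to $\mathsf Q$ under $\zeta_n'\Q$. Let $(\chi,\chi')$ be an optimal coupling for $\mathcal T$. By Skorokhod representation and gluing, we can couple the two laws of $\xi_n$ so that the pair converges in law to $(\chi,\chi')$. Given this pair, draw two lists of claim sizes from the respective conditional laws. Sort both lists in decreasing order and pad the shorter one with zeros. Give the two $i$th claims a common date, the dates being independent and uniform on $[0,T]$.

Since $r=0$, the densities $\zeta_n$ and $\zeta_n'$ depend only on the sizes. The resulting histories $\omega$ and $\omega'$ therefore have laws $\zeta_n\P$ and $\zeta'_n\Q$. In Steps 2 and 3, $\hat\E$ denotes expectation under this coupling. Write $N$ and $N'$ for the two counting functions, and put $e_n(y)=s(y)(N(y)-N'(y))$. For sorted lists, $\sum_i(y_i-y_i')_+=\int(N-N')_+\d y$. So \eqref{lip} gives
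\[
(\Phi-Z)(\omega)-(\Phi-Z)(\omega')\le\int\big[(N-N')_+-\mathbf 1_A(N-N')\big]\d y=\int(e_n)_+\d y .
\]
For a per-claim treaty, averaging over the dates replaces $I-I_0$ by its time average $D\in\mathcal D$. The difference of expectations in \eqref{linpc} is then $\int|D'|\,\hat\E e_n\d y$. Hence
\begin{equation}\label{up}
\tilde C_n(Z)-v_n\le\int\hat\E(e_n)_+\d y,\qquad \tilde C_n(Z)-v_n^{\rm pc}\le\int(\hat\E e_n)_+\d y+o(1).
\end{equation}

\emph{Step 3: the limits in \eqref{up}.} We have $e_n\le V-n|S-\SQ|$, where $V=|N-nS|+|N'-n\SQ|$. The Cauchy--Schwarz inequality and the eighth central moment of a Poisson variable give $\hat\E V^4\le C(1+(n\bar S)^2)$. Therefore
\begin{equation}\label{dom}
(\hat\E e_n)_+\le\hat\E(e_n)_+\le C\min\Big\{\sqrt n,\ \frac{1+(n\bar S)^2}{(n|S-\SQ|)^3}\Big\}.
\end{equation}
Bounded subsets of $[0,M)$ that stay away from the $d_j$ thus contribute $O(1/n)$.

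If $M=\infty$, take $b$ as in the proof of Theorem \ref{t2}. Fix $B>1$, and for large $n$ choose $y_n>b$ with $n\bar S(y_n)=B$. On $[b,y_n]$, the bound \eqref{dom} is at most $C/(n\bar S)\le Ce^{-\eta(y_n-y)}/B$, which contributes at most $C/B$. For $y>y_n$, the variable $(e_n)_+$ is at most the count associated with the smaller tail. By the Cauchy--Schwarz inequality, its mean is at most
\[
C\big((1+B)\,n\min\{S,\SQ\}\big)^{1/2}\le C_B\,e^{-\eta(y-y_n)/2}\sup_{z\ge y_n}\Big(\frac{\min\{S,\SQ\}}{\bar S}(z)\Big)^{1/2}.
\]
The supremum tends to zero because $y_n\to\infty$. Letting $n\to\infty$ and then $B\to\infty$ shows that $[b,\infty)$ contributes $o(1)$.

Near $d_j$, substitute $y=d_j+u/\sqrt n$. Under either belief, the centered count of claims between $d_j$ and $y$ has variance $o(n)$, by continuity of the tails. By the Cauchy--Schwarz inequality it is $o(\sqrt n)$ in mean under the coupling. So for each $u\ne0$, with $u>0$ if $d_j=0$,
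\[
n^{-1/2}e_n(d_j+u/\sqrt n)\longrightarrow s(d_j\pm)(\chi_j-\chi_j')-\kappa_j|u|
\]
in law, with bounded fourth moments. Here $\pm$ is the sign of $u$. By \eqref{dom}, on a fixed small neighborhood of $d_j$ the rescaled integrands are dominated by $C\min\{1,|u|^{-3}\}$. Now $\int_0^\infty(z-\kappa u)_+\d u=z_+^2/(2\kappa)$, and $s$ changes sign at each positive $d_j$. By dominated convergence, the two integrals in \eqref{up} tend to $\mathcal T$ and $h(\bar{\mathsf P}-\bar{\mathsf Q})$, respectively.

\emph{Step 4: moving the boundaries.} For $p\in\mathcal P$ and large $n$, let $B_j$ be the interval of length $|p_j|/\sqrt n$ adjacent to $d_j$ on which $s=\operatorname{sgn}p_j$. Define $D_p\in\mathcal D$ by $D_p'=\sum_j\operatorname{sgn}(p_j)\mathbf 1_{B_j}$, and put
\[
W_p=\int D_p'(y)\big(N(y)-n\SQ(y)\big)\d y .
\]
Then $Z+W_p$ is a per-claim treaty plus a constant. We have $n\,g(D_p)\to h^*(p)$. Together with the continuity of the tails, this gives
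\begin{equation}\label{W}
W_p-p\cdot\xi_n+h^*(p)\to0\ \text{ in }L^2(\P),\qquad W_p-p\cdot\xi_n\to0\ \text{ in }L^2(\Q).
\end{equation}
Since $|D_p|\le C/\sqrt n$, all exponential moments of $W_p$ stay bounded under both beliefs.

Let $Z+\Delta_n$ be a treaty plus a constant, where $\Delta_n$ has such bounded exponential moments. Apply Lemma \ref{l2} at $U_n-\Delta_n/\sqrt n$ and at $U'_n+\Delta_n/\sqrt n$, and call the densities $\hat\zeta_n$ and $\hat\zeta_n'$. Then
\begin{equation}\label{low}
\tilde C_n(Z)-\tilde C_n(Z+\Delta_n)\ge\E[\hat\zeta_n\Delta_n]-\EQ[\hat\zeta_n'\Delta_n].
\end{equation}
Under these densities, the laws of $\xi_n$ again converge to $\mathsf P$ and $\mathsf Q$. The means converge too, because the densities are bounded in $L^4$ and $\xi_n$ is bounded in $L^2$. For $\Delta_n=W_p$, the right side of \eqref{low} tends to $p\cdot(\bar{\mathsf P}-\bar{\mathsf Q})-h^*(p)$. Maximizing over $p$ proves the second limit in the theorem.

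\emph{Step 5: letting the boundaries depend on the history.} For a finite set $\mathcal F\subset\mathcal P$ containing $0$, let $h_{\mathcal F}(z)=\max_{p\in\mathcal F}\{p\cdot z-h^*(p)\}$, and let $\mathcal T_{\mathcal F}$ be the corresponding transport cost. As $\mathcal F$ increases to a dense set, $h_{\mathcal F}\uparrow h$. Weak compactness of the set of couplings and monotone convergence then give $\mathcal T_{\mathcal F}\uparrow\mathcal T$.

The cost $h_{\mathcal F}$ is continuous and nonnegative. By Kantorovich duality (Villani, 2009, Theorem 5.10), $\mathcal T_{\mathcal F}$ is the supremum of $\int\phi\d\mathsf P-\int\psi\d\mathsf Q$ over bounded continuous $\phi,\psi$ with $\phi(x)-\psi(x')\le h_{\mathcal F}(x-x')$. For such a pair, define
\[
\Delta_n=\sup_{x\in\R^q}\ \min_{p\in\mathcal F}\ \{\phi(x)+W_p-p\cdot x+h^*(p)\}.
\]
By continuity, the supremum may be taken over a countable set. Also
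\[
\phi(0)+\min_{p\in\mathcal F}W_p\le\Delta_n\le\sup\phi .
\]
Suprema and minima preserve \eqref{ic}, so $Z+\Delta_n$ is a treaty plus a constant, and \eqref{low} applies.

Under $\P$, the choice $x=\xi_n$ and \eqref{W} give $\Delta_n\ge\phi(\xi_n)-o_{L^2}(1)$. Under $\Q$, \eqref{W} gives
\[
\Delta_n\le\sup_x\{\phi(x)-h_{\mathcal F}(x-\xi_n)\}+o_{L^2}(1)\le\psi(\xi_n)+o_{L^2}(1).
\]
Hence $\liminf(\tilde C_n(Z)-v_n)\ge\int\phi\d\mathsf P-\int\psi\d\mathsf Q$. Taking the supremum over $\phi$, $\psi$ and $\mathcal F$ proves the first limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
The tails agree at no more than one point. Exchanging $\mu$ and $\nu$ therefore replaces $I_0$ by $y-I_0$ and $\mathcal D$ by $-\mathcal D$, and leaves $\Lambda$ unchanged. So it is enough to treat the first case.

Let $d=\inf\{y:\lambda(y)>0\}$. Then $I_0(y)=(y-d)_+$. We have $\lambda(y)\le b(y-d)$ for $y<d$, and $\lambda(y)\ge b(y-d)$ for $y>d$. Put $c=b/2$ and $m=(S\SQ)^{1/2}$. Since $D\le d$ and $\SQ(y)\le Ce^{-by}$, the identity \eqref{parts} is valid. Its right side equals
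\[
2c\int_0^\infty D'\,m\,\sinh(cD+\lambda/2)\d y .
\]
For $y>d$ we have $D'\le0$ and $D\ge-(y-d)$, so the integrand is nonpositive.

For $y<d$, put $p=D(d)$. Then $D'\ge0$ and $p-D(y)\le d-y$, so $cD+\lambda/2\le c(2D-p)$. The contribution of $[0,d]$ is thus at most $\int_0^dm\d H$, where
\[
H=\cosh(c(2D-p))-\cosh(cp)\le0,\qquad H(0)=H(d)=0 .
\]
As $m$ is nonincreasing, $\int_0^dm\d H=-\int_0^dH\d m\le0$. Therefore $\Lambda(b/2)=0$, and \eqref{main} follows from \eqref{gain}, \eqref{jen} and Lemma \ref{l1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
The function $\Phi^\gamma$ satisfies \eqref{ic} and vanishes on the empty history. Write $\mathcal M(V)=\E V+\frac\gamma2\Var V$ and $\zeta=\gamma(R-k)_+$. For every $V\in L^2$,
\[
\mathcal M(V)\ge\E[\zeta V]-\frac{\Var\zeta}{2\gamma},
\]
with equality for $V=R\vee k$. Also $\E[\zeta(R\vee k)]=\E[\zeta R]$. Thus
\begin{equation}\label{mv}
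\mathcal M(V)\ge\mathcal M(R\vee k)+\E[\zeta(V-R)].
\end{equation}
Take $V=x_T-X^\Phi$, and use \eqref{ent} together with $\E[\zeta\log\zeta]\le\log\E\zeta^2\le\log(1+\gamma^2\Var R)$. This gives
\[
x_T-J(\Phi)\ge\mathcal M(R\vee k)+\varpi(Z)-c^{-1}\log[(1+\theta)(1+\gamma^2\Var R)].
\]

Next, $\Phi^\gamma\le\Phi^*$, so $\pi(\Phi^\gamma)\le\varpi(Z)-K$. Moreover,
\[
L-\Phi^\gamma=R\vee k+K-\epsilon,\qquad\text{where }\epsilon=(K-\min\{Z,L-k\})_+ .
\]
If $k>\E R$, then $1/\gamma\le\E|R-\E R|^4/(k-\E R)^3$. So in all cases $k\le\E R+O(n^{2/3})$. Also $K\le\varpi(Z)\le\E Z-an+O(\sqrt n)$, where $a=\int_A(S-\SQ)\d y>0$. With $V_0=|Z-\E Z|+|L-\E L|$, it follows for large $n$ that
\[
\epsilon\le(V_0-an/2)_+\le V_0^4/(an/2)^3,\qquad\text{and hence}\qquad\|\epsilon\|_2=O(1/n).
\]
Since $\Var(R\vee k)=O(n)$, we obtain $x_T-J(\Phi^\gamma)\le\mathcal M(R\vee k)+\varpi(Z)+o(1)$. This proves the first claim.

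For the second claim, let $k'=\E R+n^{2/3}$. By \eqref{mv} and the fourth moment bound,
\[
\mathcal M(R\vee k)\le\mathcal M(R\vee k')\le\E R+O(n^{2/3}).
\]
So $x_T-J(\Phi^\gamma)\le\E R+\EQ Z+O(n^{2/3})$. On the other hand, \eqref{g} and $w\ge1$ give
\[
x_T-J(Z_I)\ge\E R+\EQ Z+\beta\int_0^T\Big[g(I(t,\cdot)-I_0)+\frac\gamma2\int(y-I(t,y))^2\mu(\mathrm dy)\Big]\d t .
\]
Choose a nondegenerate compact interval $B\subset[0,M)$ on which $\SQ>S$. If $I(t,\cdot)$ increases by at least $\Leb(B)/2$ on $B$, the first term in the bracket is bounded below by a positive constant. Otherwise $y-I(t,y)\ge\Leb(B)/2$ to the right of $B$, and the second term is bounded below in the same way. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Here $h$ is a positive definite quadratic form, and $\mathsf Q$ is the law of $\xi$. By Theorem \ref{t3}, $v_n^{\rm pc}-v_n$ converges to the transport cost between the centered versions of $\mathsf P$ and $\mathsf Q$. This cost vanishes exactly when $\mathsf P$ is a translate of $\mathsf Q$.

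(i) Put $f(u)=\ell'(u-m)$ and $v=\operatorname{Cov}(U,\xi)$. Since the tails cross, $v\ne0$. A Gaussian change of measure gives
\[
\int e^{t\cdot x}\,\mathsf P(\mathrm dx)=\E[e^{t\cdot\xi}]\;\E f(U+t\cdot v).
\]
So $\mathsf P$ is a translate of $\mathsf Q$ exactly when $\E f(U+x)=e^{ax}$ for some $a$ and all $x$. By uniqueness of Laplace transforms, this holds exactly when $f$ is a multiple of $e^{au}$. Assumption \ref{a2} then forces $\ell'(x)=e^{ax}$ with $a\ge0$.

(ii) The density $\mathrm d\mathsf P/\mathrm d\mathsf Q=\E[f(U)\mid\xi=\cdot\,]$ is log-concave, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The increasing map $\tau$ from a Gaussian law to a law with a log-concave density relative to it is $1$-Lipschitz (Caffarelli, 2000). Hence $x-\tau(x)$ is $1$-Lipschitz, and the limit is at most
\[
\frac{\Var(\xi-\tau(\xi))}{2\kappa_1}\le\frac{\Var\xi}{2\kappa_1}=\frac{S(d_1)}{2\kappa_1}.\qedhere
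\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acciaio, B., Albrecher, H. and Garc\'ia Flores, B. (2023). Optimal reinsurance from an optimal transport perspective. arXiv:2312.06811.
\item Acciaio, B., Garc\'ia Flores, B., Marini, A. and Pammer, G. (2026). Dynamic reinsurance via martingale transport. arXiv:2601.10375.
\item Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. \emph{American Economic Review} 53.
\item Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics} 61.
\item Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance} 17.
\item Boonen, T. J. (2016). Optimal reinsurance with heterogeneous reference probabilities. \emph{Risks} 4.
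\item Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics} 214.
\item Chi, Y. (2019). On the optimality of a straight deductible under belief heterogeneity. \emph{ASTIN Bulletin} 49.
\item Chi, Y. and Zhuang, S. C. (2020). Optimal insurance with belief heterogeneity and incentive compatibility. \emph{Insurance: Mathematics and Economics} 92.
\item Cohen, A. (2006). The disadvantages of aggregate deductibles. \emph{B.E. Journal of Economic Analysis \& Policy} 6.
\item Gozlan, N., Herry, R. and Peccati, G. (2020). Transport inequalities for random point measures. arXiv:2002.04923.
\item Guo, J., Han, X. and Wang, H. (2025). Dynamic reinsurance design with heterogeneous beliefs under the mean-variance framework. arXiv:2502.05474.
\item Holmstr\"om, B. and Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55.
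\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Maccheroni, F., Marinacci, M., Rustichini, A. and Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance} 19.
\item Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics} 27.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis} 1.
\item Meng, H., Wei, P., Zhang, W. and Zhuang, S. C. (2022). Optimal dynamic reinsurance under heterogeneous beliefs and CARA utility. \emph{SIAM Journal on Financial Mathematics} 13.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.
\item Raviv, A. (1979). The design of an optimal insurance policy. \emph{American Economic Review} 69.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance} 26.
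\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probability Theory and Related Fields} 118.
\end{list}}

\end{document}
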